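# Splitting Functions via Low-Order Kernels: Inhomogeneous Cut, Gram Tensor, and Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a low-order kernel can model an inhomogeneous hypergraph cut. Saito (2022) linked the quadratic hypergraph cut to kernels on tuples of points, and asked which other splitting functions admit such a link. We measure the link by its distortion: the best factor within which the gram tensor of a kernel of even order $r$, evaluated at the sign vector of a cut, reproduces a splitting function on an edge of $m$ vertices. For symmetric submodular splitting functions, we prove that the worst-case distortion is $(1+o(1))m/r^2$ when $r=m^{o(1)}$, and $\Theta_\varepsilon(m/r^2)$ when $r\le m^{1/4-\varepsilon}$. These upper bounds are existence results. Sums of biclique kernels, in contrast, have worst-case distortion $\Omega(m/r)$. For each cardinality-based function in this class, we find the distortion at every even order up to absolute constants. We also construct examples for which the law $m/r^2$ fails once $r\ge m^{2/5+\varepsilon}$, and show that bounded worst-case distortion requires order $\Omega(m)$.

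## 1 Introduction

A hyperedge can be split in many ways, and an inhomogeneous cut charges each split according to a *splitting function* (Li and Milenkovic 2017; Veldt, Benson, and Kleinberg 2022). Symmetric submodular splitting functions are a standard choice. They include the quadratic penalty $|S|(m-|S|)$ on an edge of $m$ vertices, and the all-or-nothing penalty, which charges one for every proper split.

For the quadratic penalty, Saito (2022) developed a kernel view of hypergraph clustering. Its basic object is a kernel between two tuples of points, whose gram tensor is half-symmetric and semi-definite. That work leaves open which other splitting functions can be connected to kernels. The question has a quantitative side. A kernel of order $r$ on $n$ points has $n^r$ entries, so one wants $r$ much smaller than $m$. At order two, a graph approximates any symmetric submodular splitting function within a factor $m-1$ (Devanur et al. 2013). However, we know of no published bound for this class that describes the gain from a higher-order kernel.

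This paper shows that the gain is quadratic in the order, for $r\le m^{1/4-\varepsilon}$. A classical polynomial inequality implies that the all-or-nothing function has distortion at least $m/r^2-1$. Our main theorem says that, in this range, no symmetric submodular function is harder by more than a constant depending on $\varepsilon$. For $r=m^{o(1)}$, which includes every fixed order, the constant is $1+o(1)$.

We make four contributions, all for symmetric submodular splitting functions and even $r$. i) We show that sums of biclique kernels cannot beat distortion of order $m/r$, even without contraction. ii) We determine the distortion of every cardinality-based function up to absolute constants. iii) We prove the matching worst-case upper bounds described above. iv) We give a lower bound of order $(m/r)^{1/3}$, up to a logarithm, so that the quadratic gain cannot continue to $r=m^{2/5+\varepsilon}$.

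*Proofs are collected in the Appendix.*

## 2 Related Work

This section compares our problem with earlier approximations of splitting functions.

Li and Milenkovic (2017) project a splitting function to a weighted clique. Veldt, Benson, and Kleinberg (2022) represent cardinality-based submodular functions exactly by graphs with auxiliary vertices, over which one minimizes. Without auxiliary vertices, Devanur et al. (2013) place the worst factor for graphs between $m/4$ and $m-1$. They also note a lower bound of order $m/r$ for hypergraph cuts with edges of size $r$. Kenneth and Krauthgamer (2023) study the replacement of large edges by small ones, and Beideman et al. (2022) prove lower bounds for unrestricted edge size. In the range of our main theorem, kernels of order $r$ improve on ordinary hypergraph cuts with edges of size $r$ by a factor $\Omega(r)$.

Balcan, Harvey, and Iwata (2012) approximate a symmetric submodular function within $\sqrt m$ by the square root of a quadratic form. Such representations are not closed under summation over edges, whereas gram tensors are. Feldman and Vondrák (2015) study low-degree approximation with additive mean-square error. We require a multiplicative bound on every cut. Sum-of-squares degree on the cube is studied by Kaniewski, Lee, and de Wolf (2015).

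We borrow several tools. Our use of Chebyshev polynomials and Markov's inequality follows Nisan and Szegedy (1994), and the all-or-nothing lower bound is essentially theirs. Lemma 4 adapts an argument of Razborov (1992). Lemma 5 uses the within-coalition games of Owen (1977) and a sampling inequality of Feige, Mirrokni, and Vondrák (2011). Theorem 3 applies a dimension argument to the matroid construction of Balcan and Harvey (2011). The main new work is the upper bound for general splitting functions.

## 3 Splitting Functions and Gram Tensors

This section fixes notation. We identify one hyperedge with $V=\{1,\dots,m\}$, where $m\ge2$. A cut $S\subseteq V$ has the sign vector $\sigma$, with $\sigma_i=1$ on $S$ and $\sigma_i=-1$ elsewhere.

Throughout, a *splitting function* is a function $f:2^V\to\mathbb R$ such that $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and
$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y).$$
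It is then nonnegative. It is *cardinality-based* if $f(S)=\gamma(\min\{|S|,m-|S|\})$, in which case $\gamma$ is concave and nondecreasing. The *all-or-nothing* function has $\gamma(j)=1$ for all $j\ge1$.

The order $r\ge2$ is always even. A *kernel of order $r$* is a function
$$\kappa(I,J)=\langle\psi(I),\psi(J)\rangle,\qquad I,J\in V^{r/2},$$
where the feature map $\psi$ is invariant under reordering its arguments. Its gram tensor $\mathcal K$ is half-symmetric and semi-definite in the sense of Saito (2022). The *biclique kernel* is the special case $\psi(I)=\sum_a\psi(i_a)$.

We write $a\asymp b$ when $a$ and $b$ are within absolute constant factors of each other.

## 4 Formulation of Kernel Distortion

This section makes the connection between splitting functions and kernels quantitative, and evaluates it for the biclique kernel.

### 4.1 Kernel Cut and Distortion

The *kernel cut* of $\kappa$ is
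$$p(S):=\mathcal K\times_1\sigma\cdots\times_r\sigma=\Big\|\sum_{I\in V^{r/2}}\sigma_{i_1}\cdots\sigma_{i_{r/2}}\psi(I)\Big\|^2 .$$
The *distortion* $\rho_r(f)$ is the least $\rho\ge1$ for which some kernel cut of order $r$ satisfies
$$f(S)\le p(S)\le\rho f(S)\qquad\text{for all }S\subseteq V. \tag{1}$$
Let $\rho(m,r)$ be the supremum of $\rho_r(f)$ over all splitting functions on $m$ vertices.

It suffices to study one edge. Given an $m$-uniform hypergraph with a splitting function on each edge, extend the feature map of each edge by zero and concatenate these maps. The result is a single kernel of order $r$ that approximates every cut of the hypergraph within $\rho(m,r)$. With vertex volumes fixed, the same factor holds for the $k$-way normalized cut.

### 4.2 Distortion of Biclique Kernel

Contracting a biclique kernel to a matrix gives an objective that is quadratic in the cut, whatever the original order was. Without contraction, a base gram matrix $K$ gives the kernel cut
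$$(r/2)^2\,(\mathbf 1^\top\sigma)^{r-2}\,\sigma^\top K\sigma. \tag{2}$$
This gains at most linearly from the order.

**Proposition 1.** *Let $m\ge2r$ and let $f$ be all-or-nothing. If a sum of biclique kernel cuts on $V$, of orders at most $r$, satisfies (1), then $\rho\ge m/(8er)$.*

Our constructions replace the monomial factor in (2) by the square of a Chebyshev polynomial.

## 5 Cardinality-Based Cuts and Kernel Order

This section treats the class considered in the appendix of Saito (2022). Two values of $\gamma$ determine the distortion up to constants.

**Theorem 1.** *Let $f$ be a nonzero cardinality-based splitting function, and put $t=\lceil m/r^2\rceil$. Then*
$$\rho_r(f)\asymp\frac{t\,\gamma(1)}{\gamma(t)}.$$
*The lower bound also holds when $p$ in (1) is an arbitrary real polynomial of degree at most $r$.*

Thus $f$ has bounded distortion at order $r$ exactly when $\gamma$ is linear, up to constants, on its first $\lceil m/r^2\rceil$ steps. For example, $\gamma(j)=j^\alpha$ with $0<\alpha\le1$ has distortion $\asymp\lceil m/r^2\rceil^{1-\alpha}$. Order $O(\sqrt m)$ gives bounded distortion for the whole class.

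## 6 Submodular Cuts and Kernel Order

This section removes the cardinality assumption. A splitting function now has exponentially many free values, and no reduction to one variable is available.

### 6.1 Optimal Distortion at Low Order

**Theorem 2.**

1. *For all $m$ and $r$, we have $\rho(m,r)\ge m/r^2-1$. The all-or-nothing function gives this bound, even against arbitrary polynomials of degree at most $r$.*
2. *For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\rho(m,r)\le C_\varepsilon m/r^2$ whenever $r\le m^{1/4-\varepsilon}$.*
3. *If $m\to\infty$ and $r=m^{o(1)}$, then*
$$\rho(m,r)=(1+o(1))\,\frac m{r^2}.$$

The upper bounds are proved by duality. An obstruction to (1) is a pair of measures on cuts. Sampling from one of them partitions $V$ cheaply into parts whose vertices are rarely separated. We show that $f$ decomposes over any cheap partition with only an additive error. Within the parts, cuts are controlled by weighted trees, and a Chebyshev kernel counts the tree edges that are cut.

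This proves part 2, but it loses a constant because each tree edge involves two signs. For part 3 we show that the trees can be replaced by a few large stars, up to a negligible error. A star needs only one new sign per edge, so its kernel asymptotically attains Markov's inequality.

The lower bound also limits every method that reads only a contraction of the adjacency tensor, whether or not it uses kernels.

**Corollary 1.** *Let $1\le\rho<m/r^2-1$. There are two weighted $m$-uniform hypergraphs on the same $2m$ vertices with the following properties. Every set of at most $r$ vertices is contained in edges of the same total weight in both. Some all-or-nothing cut is more than $\rho$ times as large in the first as in the second.*

### 6.2 Obstruction at High Order

Theorems 1 and 2 might suggest that order $O(\sqrt m)$ always gives bounded distortion. This is false.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $2\le r\le m$,*
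$$\rho(m,r)\ge c\left(\frac{m}{r\ln(em/r)}\right)^{1/3}.$$
*The bound also holds against arbitrary polynomials of degree at most $r$.*

For fixed $\varepsilon>0$ and $r\ge m^{2/5+\varepsilon}$, the worst-case distortion therefore exceeds $m/r^2$ by a power of $m$. Bounded worst-case distortion requires $r=\Omega(m)$.

## 7 Conclusion

We have found the worst-case accuracy of low-order kernels for symmetric submodular splitting functions. The answer is asymptotically exact for $r=m^{o(1)}$, and exact up to constants for $r\le m^{1/4-\varepsilon}$. In these ranges, biclique kernels fall short of the optimum by a factor $\Omega(r)$.

Two limitations remain. Our bounds locate the end of the law $m/r^2$ only between the exponents $1/4$ and $2/5$. Also, Theorem 2 gives no efficient algorithm for finding the kernel or for minimizing its cut.

---

# Appendix

We put $\tau=m/r^2$ and $\Lambda=1+\ln m$. For a measure $\mu$ on cuts, $\mu(p)$ denotes $\sum_S\mu(S)p(S)$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

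## A Duality and Chebyshev Kernels

Any sum of squares of polynomials in $\sigma$ of degree at most $r/2$, each even or odd, is a kernel cut of order $r$. To see this, multiply a polynomial by $\sigma_1$ if its parity differs from that of $r/2$. Then pad its monomials to degree $r/2$ using $\sigma_1^2=1$. The symmetrized coefficient tensors are the coordinates of $\psi$.

**Lemma 1.** *Let $\mathcal C$ be the cone of kernel cuts of order $r$, or the space of polynomials of degree at most $r$. Let $\rho\ge1$. If no $p\in\mathcal C$ satisfies (1), then there are nonnegative measures $\mu,\nu$ on cuts such that $\mu(f)>\rho\,\nu(f)$ and*
$$\mu(p)\le\nu(p)\qquad\text{for all }p\in\mathcal C. \tag{3}$$

*Proof.* In both cases $\mathcal C$ is closed. Indeed, the kernel cone is generated by the squares of homogeneous forms of degree $r/2$ whose values sum to one, and these functions form a compact set. Strictly separate $\mathcal C$ from the compact box $\{h:f\le h\le\rho f\}$. This gives a linear functional that is nonpositive on $\mathcal C$ and positive on the box. Let $\mu,\nu$ be its positive and negative parts. Its minimum on the box is $\mu(f)-\rho\nu(f)$. ∎

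Let $\mathsf T_q$ and $\mathsf U_q$ be the Chebyshev polynomials of the first and second kinds. If $L=\sum_i\alpha_i\sigma_i$ is a convex combination of signs, then
$$1-\mathsf T_q(L)^2=(1-L^2)\mathsf U_{q-1}(L)^2=\frac12\sum_{i,j}\alpha_i\alpha_j\big[(\sigma_i-\sigma_j)\mathsf U_{q-1}(L)\big]^2. \tag{4}$$
This is a kernel cut of order $r$ whenever $q\le r/2$. For $0\le y\le q^{-2}$, we have $q\sqrt y\le q\arcsin\sqrt y\le\pi/2$, and hence
$$\sin^2(q\arcsin\sqrt y)\ge\sin^2(q\sqrt y)\ge q^2y\,(1-q^2y/3). \tag{5}$$

**Lemma 2.** *Fix at most $m$ pairs of vertices, and let $N(S)$ count those separated by $S$.*

*(a) There is a kernel cut $p$ of order $r$ such that $0\le p\le\mathbf 1[N>0]$, and $p\ge N/(24\tau)$ whenever $N\le\tau$.*

*(b) Suppose $V$ is partitioned into groups of size at least $n_0$, each containing a root. Suppose the pairs are $(i,v(i))$ for $i\in I$, where $v(i)$ is the root of the group of $i$. Then there is a kernel cut $p$ of order $r$ such that $0\le p\le\mathbf 1[N>0]$ and*
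$$p\ge(1-r^2N/n_0)\,N/\tau .$$

*Proof.* (a) Let $q$ be the largest odd integer at most $r/2$, so that $q\ge r/4$. Put
$$y=\frac Nm=\frac1{4m}\sum_{\text{pairs }ij}(\sigma_i-\sigma_j)^2,\qquad p=\mathsf T_q(\sqrt y)^2=\sin^2(q\arcsin\sqrt y).$$
Since $q$ is odd, $p=yQ(y)^2$ for a polynomial $Q$ of degree $(q-1)/2$. So $p$ is a sum of squares of odd polynomials of degree at most $q$. If $N\le\tau$, then (5) gives $p\ge\frac23q^2y\ge N/(24\tau)$.

(b) For a group $G$, let $L_G$ be the average over $i\in G$ of $\sigma_i$ if $i\in I$, and of $\sigma_{v(i)}$ otherwise. Then $|L_G|=|1-2y_G|$, where $y_G|G|$ counts the separated pairs in $G$. Set
$$p=\sum_G\frac{|G|}m\big(1-\mathsf T_{r/2}(L_G)^2\big)=\sum_G\frac{|G|}m\sin^2(r\arcsin\sqrt{y_G}).$$
By (4) this is a kernel cut, and clearly $0\le p\le\mathbf 1[N>0]$. Each squared sine is at least $r^2y_G(1-r^2y_G)$. This follows from (5) if $r^2y_G\le1$, and is trivial otherwise. Now use $y_G\le N/n_0$ and $\sum_G|G|y_G=N$. ∎

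## B Proofs of Proposition 1, Theorem 1, Theorem 2(1), and Corollary 1

Averaging a polynomial of degree at most $r$ over all permutations of $V$ gives a polynomial $P(|S|)$ of degree at most $r$. If $f$ is cardinality-based, this preserves (1). In this section, $L=\frac1m\sum_i\sigma_i$.

### B.1 Proof of Proposition 1

Since $p(V)=0$, every base gram matrix in (2) satisfies $K\mathbf 1=0$. Its average over permutations is a nonnegative multiple of $I-\mathbf 1\mathbf 1^\top/m$. We may therefore assume that
$$p=(1-L^2)\sum_{0\le j<r/2}c_jL^{2j},\qquad c_j\ge0.$$
At $|S|=1$ we have $1-L^2\le4/m$, so $\sum_jc_j\ge m/4$. At $|S|=\lfloor m/(2r)\rfloor$ we have $1-1/r\le|L|\le1-1/(2r)$. There $L^{2j}\ge1/e$ and $1-L^2\ge1/(2r)$. Hence $\rho\ge m/(8er)$. ∎

### B.2 Proofs of Theorem 2(1) and Corollary 1

**Lemma 3** (Nisan and Szegedy 1994). *If $P$ has degree at most $q$, $P(0)=0$, and $0\le P(j)\le B$ for $j=0,\dots,m$, then $B\ge(m/q^2-1)P(1)$.*

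*Proof.* Assume $m>q^2$, and let $c=\max_{[0,m]}|P'|\ge P(1)$. The values of $P$ on $[0,m]$ lie in an interval of length $B+c$. Markov's polynomial inequality bounds the derivative by $q^2/m$ times this length. Thus $c\le q^2(B+c)/m$. ∎

For the all-or-nothing function, apply Lemma 3 with $q=r$, $B=\rho$ and $P(1)\ge1$. This proves Theorem 2(1).

For Corollary 1, apply Lemma 1 to the space of polynomials. Since this is a linear space, (3) holds with equality. On the vertex set $V\times\{\pm1\}$, give the edge $\{(i,\sigma_i):i\in V\}$ the weight $\mu(S)$ in the first hypergraph and $\nu(S)$ in the second. The indicator that this edge contains a given set of at most $r$ vertices has degree at most $r$ in $\sigma$. So the required total weights agree. The cut $V\times\{1\}$ has the values $\mu(f)$ and $\nu(f)$. ∎

### B.3 Proof of Theorem 1

*Lower bound.* If $\tau<8$, then $t\gamma(1)/\gamma(t)\le8$ and there is nothing to prove. Otherwise, let $P$ be the symmetrization of $p$. Concavity gives
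$$0\le P(j)\le\rho\,\gamma(t)\max\{1,j/t\}\qquad(j=0,\dots,m).$$
Consider the polynomial
$$D(j)=\frac{1-\mathsf T_r(1-2j/m)}{2j/\tau}=\frac{\sin^2(r\arcsin\sqrt{j/m})}{j/\tau},$$
which has degree $r-1$. On $[0,m]$ it satisfies $0\le D(j)\le\min\{1,\tau/j\}$, and (5) gives $D(1)\ge2/3$. Lemma 3 applied to $PD$ yields
$$\rho\,\gamma(t)\ge\tfrac23(\tau/4-1)\gamma(1)\ge\tfrac2{27}\,t\,\gamma(1).$$

*Upper bound.* Write $j=\min\{|S|,m-|S|\}$ and $|L|=\cos\phi$ with $0\le\phi\le\pi/2$. Then $\phi^2\asymp j/m$. For every integer $Q\ge1$,
$$\frac1Q\sum_{q=1}^Q\sin^2(q\phi)\asymp\min\{1,Q^2\phi^2\}. \tag{6}$$
This is immediate if $Q\phi\le\pi/2$. Otherwise $Q\ge2$ and $Q\sin\phi\ge\sqrt2$, and it follows because the average equals
$$\frac12-\frac{\sin(Q\phi)\cos((Q+1)\phi)}{2Q\sin\phi}.$$

For $t\le b\le m/2$, take $Q=\max\{1,\lfloor\frac12\sqrt{m/b}\rfloor\}\le r/2$. By (4) and (6), some kernel cut of order $r$ is $\asymp\min\{j,b\}$.

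By concavity, $\gamma(j)=\sum_{1\le b\le m/2}a_b\min\{j,b\}$ with $a_b\ge0$. Hence some kernel cut is within constant factors of
$$\tilde\gamma(j)=\sum_ba_b\min\{j,\max\{b,t\}\}\ge\gamma(j).$$
For $j\le t$, we have $\tilde\gamma(j)=j\gamma(1)$ and $\gamma(j)\ge j\gamma(t)/t$. For $j\ge t$, the difference $\tilde\gamma-\gamma$ is constant and $\gamma$ is nondecreasing. In both cases $\tilde\gamma(j)\le\gamma(j)\cdot t\gamma(1)/\gamma(t)$. ∎

## C Decomposition of Splitting Functions

Symmetry and submodularity imply posimodularity:
$$f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).$$
Consequently, the union, intersection, difference and symmetric difference of $X$ and $Y$ each have value at most $f(X)+f(Y)$.

Every splitting function has a *Gomory–Hu tree* (see Devanur et al. 2013, Section 3). This is a weighted tree on $V$ with the following property. For each edge $e=ij$, the weight $w_e$ equals the value of $f$ on either side of $e$, and it is the minimum of $f$ over cuts separating $i$ and $j$. Up to complementation, a cut is the symmetric difference of the sides of the tree edges that it cuts. Therefore
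$$\max_{e\text{ cut by }S}w_e\le f(S)\le\sum_{e\text{ cut by }S}w_e. \tag{7}$$

The *$f$-cost* of a partition of $V$ is the maximum of $f$ over all unions of its parts.

**Lemma 4.** *The partition generated by cuts $A_1,\dots,A_n$ has $f$-cost at most $4\sum_jf(A_j)$.*

*Proof.* For any sets $W$ and $A$,
$$f(W\cap A)\le f(W)+f(A)-f(W\cup A),\qquad f(W\setminus A)\le f(W\cup A)+f(A).$$
Let $W,W'$ be independent uniformly random unions of parts of a partition. Then $(W\cap A)\cup(W'\setminus A)$ is a uniformly random union of parts of its refinement by $A$. Its expected value is at most
$$\mathbb E[f(W\cap A)+f(W\setminus A)]\le\mathbb Ef(W)+2f(A).$$
By induction, $\mathbb Ef(W)\le2\sum_jf(A_j)$ for the final partition. For any fixed union of parts $Z$, the set $W\triangle Z$ has the same law as $W$. Hence $f(Z)\le2\,\mathbb Ef(W)$. ∎

The next lemma plays the role of deleting the edges between parts of a graph.

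**Lemma 5.** *Let $\mathcal P$ be a partition of $f$-cost at most $F$. There are splitting functions $f_U$ on the parts $U\in\mathcal P$ such that $g(S):=\sum_Uf_U(S\cap U)$ satisfies*
$$f-\Lambda F\le g\le f.$$

*Proof.* Give the parts independent uniform labels in $[0,1]$. Let $W_U$ be the union of the parts with labels below that of $U$. Define
$$f_U(X)=\mathbb E[f(X\cup W_U)-f(W_U)],\qquad X\subseteq U.$$
This function is submodular and vanishes at $\emptyset$. It is symmetric because $f$ is symmetric and $V\setminus(U\cup W_U)$ has the same law as $W_U$.

Expand $f(S)$ by adding the sets $S\cap U$ in label order. By submodularity, the increment at $U$ is at least $f((S\cap U)\cup W_U)-f(W_U)$. Thus $g\le f$.

For the other direction, fix $q\in[0,1)$. Let $W$ contain each part independently with probability $q$. Let $G(q)$ be the sum over $U$ of the expected increment defining $f_U(S\cap U)$, conditioned on the label of $U$ being $q$. Then $g(S)=\int_0^1G(q)\,dq$. By submodularity,
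$$\mathbb E[f(S\cup W)-f(W)]\le\mathbb E\sum_{U\not\subseteq W}\big[f((S\cap U)\cup W)-f(W)\big]=(1-q)G(q).$$

Next, add the parts of $W$ to $S$ in a fixed order. Each increment is at least the increment obtained when all earlier parts are present. Therefore
$$\mathbb Ef(S\cup W)\ge f(S)+q\,(f(V)-f(S))=(1-q)f(S).$$
Finally, $W=V$ except with probability at most $m(1-q)$. Hence
$$G(q)\ge f(S)-F\,\frac{\min\{1,m(1-q)\}}{1-q}.$$
The last fraction has integral $\Lambda$ over $[0,1]$. ∎

From now until the end of Appendix E, fix $f$ and nonnegative measures $\mu,\nu$ satisfying (3) for kernel cuts of order $r$. By Lemma 1, it suffices to bound $\mu(f)$ in terms of $\beta:=\nu(f)$. For $s>0$, put
$$\beta(s)=\nu\big(\min\{f,s\}\,\mathbf 1[f>s/m]\big).$$
If $s$ runs through a two-sided geometric progression of ratio $R\ge2$, then
$$\sum_s\beta(s)\le(3+\log_Rm)\,\beta. \tag{8}$$
Indeed, for a fixed cut $A$, the scales $s\le f(A)$ contribute at most $2f(A)$. There are at most $1+\log_Rm$ scales in $(f(A),mf(A))$, and each contributes $f(A)$.

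**Lemma 6.** *For every $s>0$, there is a partition $\mathcal P_s$ generated by cuts of total $f$-value at most $3s$, such that any $i,j$ in the same part satisfy*
$$\mu(S\text{ separates }i,j)\le\Delta_s:=2\Lambda\beta(s)/s.$$

*Proof.* First take one side of each Gomory–Hu edge of weight at most $s/m$. These cuts have total value at most $s$. By (7), no cut of value at most $s/m$ splits a resulting part.

If $\beta(s)>0$, also take a Poisson sample of cuts, with intensity $s/\beta(s)$ times the restriction of $\nu$ to $\{s/m<f\le s\}$. Its expected total value is at most $s$, so the total exceeds $2s$ with probability at most $1/2$. A pair whose separating cuts have restricted measure at least $2\beta(s)\ln m/s$ remains unseparated with probability at most $m^{-2}$. There are fewer than $m^2/2$ pairs. Hence some sample has total value at most $2s$ and separates all such pairs. Fix this sample.

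Since $\nu(f>s)\le\beta(s)/s$, the cuts separating two vertices of one part have $\nu$-measure at most $\Delta_s$. This also holds when $\beta(s)=0$. Now apply (3) to the kernel cut $(\sigma_i-\sigma_j)^2/4$. ∎

Let $g_s=\sum_Uf_U$ be the function that Lemma 5 assigns to $\mathcal P_s$. By Lemma 4,
$$f-12\Lambda s\le g_s\le f. \tag{9}$$

## D Proof of Theorem 2(2)

Let $R\ge2$, let $s$ range over the integer powers of $R$, and put $H_s=24\Lambda Rs$. Form a forest from the Gomory–Hu trees of the functions $f_U$ for $U\in\mathcal P_s$. Let $N_{s,u}(S)$ count the edges of this forest that have weight greater than $u$ and are cut by $S$. Let $p_{s,u}$ be the corresponding kernel cut from Lemma 2(a).

If $N_{s,u}(A)>0$, then $f(A)\ge g_s(A)>u$ by (7). Thus (3) and Lemma 6 give
$$\mu(p_{s,u})\le\nu(f>u),\qquad\mu(N_{s,0})\le m\Delta_s. \tag{10}$$

Every cut with $f(S)>0$ satisfies $24\Lambda s\le f(S)<H_s$ for exactly one $s$. For this scale, (9) and (7) give
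$$f(S)\le2g_s(S)\le2\int_0^{H_s}N_{s,u}(S)\,du.$$
It follows that
$$f(S)\le\frac{2H_s}{\tau}N_{s,0}(S)+48\tau\int_{H_s/\tau}^{H_s}p_{s,u}(S)\,du. \tag{11}$$
Indeed, if $N_{s,0}(S)>\tau$, the first term already exceeds $f(S)$. Otherwise Lemma 2(a) applies for every $u$.

Integrate (11) against $\mu$ and sum over $s$. Each $u$ lies in at most $1+\log_Rm$ of the intervals $[H_s/\tau,H_s]$, and $\int_0^\infty\nu(f>u)\,du=\beta$. By (8) and (10),
$$\mu(f)\le(3+\log_Rm)\big(96\Lambda^2Rr^2+48\tau\big)\beta.$$
Take $R=2m^\varepsilon$. For $r\le m^{1/4-\varepsilon}$, we have
$$\Lambda^2Rr^2=O_\varepsilon(\sqrt m)=O_\varepsilon(\tau).$$
Hence $\mu(f)\le C_\varepsilon\tau\beta$, and Lemma 1 finishes the proof. ∎

## E Proof of Theorem 2(3)

### E.1 From Trees to Stars

**Lemma 7.** *Let $g$ be a splitting function, and let $X_1,\dots,X_n$ be disjoint sets. Suppose that $D_j\supseteq X_j$, and that $D_j\cap X_l=\emptyset$ for all $l>j$. If $Z$ is the union of a uniformly random subfamily of the $X_j$, then*
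$$\sum_j\big(g(X_j)-g(D_j)\big)\le2\,\mathbb Eg(Z).$$

*Proof.* Let $Z_j$ and $Z_j'$ be the unions of the chosen and the unchosen sets $X_l$ with $l>j$. They have the same law. Posimodularity gives
$$g(Z_j)+g(Z'_j)\le g(D_j\cup Z_j)+g(D_j\cup Z'_j),$$
so $\mathbb Eg(Z_j)\le\mathbb Eg(D_j\cup Z_j)$. Submodularity for $D_j$ and $X_j\cup Z_j$ now gives
$$g(X_j)-g(D_j)\le\mathbb E[g(X_j\cup Z_j)-g(D_j\cup Z_j)]\le\mathbb E[g(X_j\cup Z_j)-g(Z_j)].$$
Telescoping $g(Z)$ from $j=n$ down to $j=1$ shows that the right-hand sides sum to $2\,\mathbb Eg(Z)$. ∎

Put $\ell=m^{1/10}$ and $n_0=m/\ell^4$.

**Lemma 8.** *Let $g$ be a splitting function, let $H>0$, and let $\mathcal Q$ be a partition of $g$-cost at most $24\ell H$. There are a partition of $V$ into rooted groups of size at least $n_0$, and nonnegative vectors $\lambda,x$, with the following properties.*

*(a) If $A$ separates $i$ from its root $v(i)$, then $g(A)\ge\lambda_i$.*

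*(b) Every union $S$ of parts of $\mathcal Q$ satisfies*
$$\min\{g(S),H\}\le\sum_{i\in S}\min\{\lambda_i,H\}+x(S).$$

*(c) $x(V)=O(\Lambda Hm/\ell)$, with an absolute constant.*

*Proof.* **Groups and clusters.** Take a Gomory–Hu tree of $g$. Start from singleton components, and scan the tree edges in order of nonincreasing weight. Call a component *large* if it has at least $n_0$ vertices. At each edge, merge the two components unless both are large. The final components are the groups. All of them are large, since no edge incident to a small component is rejected.

Large components never merge with each other. So each group grows from a unique first large component, in which we choose its root.

When a small component $C$ is merged into a large result, call $C$ a *cluster*. For $i\in C$, let $\lambda_i$ be the weight of the merging edge. The clusters partition $V$ into subtrees of fewer than $n_0$ vertices. All edges on the tree path from $i$ to $v(i)$ have weight at least $\lambda_i$, so (7) proves (a).

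Every tree edge leaving the cluster of $i$ has weight at most $\lambda_i$, because an edge scanned earlier would have been merged. Hang the tree from an arbitrary vertex. Let $D_i$ consist of the top vertex of the cluster of $i$ and all its descendants. Then
$$i\in D_i,\qquad g(D_i)\le\lambda_i.$$
Moreover, if $i\in D_j$ and $i,j$ lie in different clusters, then $D_i\subsetneq D_j$.

**Pieces.** Scan the clusters with $\lambda_i\le H$ in order of nondecreasing $|D_i|$. Whenever $D_i$ contains more than $m/\ell^3$ unassigned vertices, make those vertices the next *piece*, and *mark* the cluster. The vertices left at the end form the last piece. Denote the pieces by $Y_1,Y_2,\dots$ in order of creation.

At most $\ell^3$ clusters are marked. Each piece is a marked set $D_i$, or $V$, minus a union of other marked sets. Hence $g(Y_a)\le\ell^3H$, and
$$\sum_ag(Y_a)\le2\ell^6H. \tag{12}$$
Suppose that $i\in Y_a$, that $\lambda_i\le H$, and that the cluster of $i$ is unmarked. Then $Y_a$ is either the last piece or comes from a set strictly containing $D_i$. In both cases it is created after $D_i$ is scanned. Therefore
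$$D_i\subseteq Y_1\cup\dots\cup Y_a,\qquad|D_i\cap Y_a|\le m/\ell^3. \tag{13}$$

**Fragments.** A *fragment* is a nonempty intersection of a part of $\mathcal Q$ with a piece. Define the excess of a fragment $X$ by
$$\operatorname{ex}(X)=\Big(\min\{g(X),H\}-\sum_{i\in X}\min\{\lambda_i,H\}\Big)_+ .$$
Define $x$ by placing $\operatorname{ex}(X)$ on one vertex of each fragment $X$. Property (b) follows from the subadditivity of $\min\{g,H\}$.

It remains to prove (c). At most $m/\ell$ fragments have more than $\ell$ vertices. At most $\ell^3n_0=m/\ell$ fragments meet a marked cluster. These two kinds have total excess at most $2Hm/\ell$.

Call any other fragment with positive excess *regular*. All its vertices have $\lambda_i\le H$. For a regular fragment $X$, put $D_X=\bigcup_{i\in X}D_i$. Then
$$\operatorname{ex}(X)\le g(X)-g(D_X).$$

Join two regular fragments $X,X'$ in the same piece if $D_X$ meets $X'$ or $D_{X'}$ meets $X$. By (13), this graph has an orientation with all outdegrees at most $m/\ell^2$. Every subgraph then has a vertex of degree at most $2m/\ell^2$. So the graph has a proper coloring with at most $2m/\ell^2+1$ colors.

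List one color class in order of nondecreasing piece index. By (13) and the coloring, Lemma 7 applies with the sets $D_X$. Let $h$ be the function that Lemma 5 assigns to $g$ and $\mathcal Q$. Since $g\le24\Lambda\ell H+h$ and $h$ is subadditive,
$$\sum_{X\text{ in the class}}\operatorname{ex}(X)\le48\Lambda\ell H+2\sum_{X\text{ in the class}}h(X).$$
The function $h$ is additive across the parts of $\mathcal Q$. Thus (12) gives
$$\sum_{\text{all fragments }X}h(X)=\sum_ah(Y_a)\le2\ell^6H.$$
Summing over the colors, we obtain
$$x(V)\le2Hm/\ell+48\Lambda\ell H\,(2m/\ell^2+1)+4\ell^6H=O(\Lambda Hm/\ell).\qquad∎$$

### E.2 Summation over Scales

Let $r=m^{o(1)}$ and let $m$ be large. All error terms below are uniform in $f,\mu,\nu$. Put $R=m^{1/20}$, fix $\theta\in[0,1)$, and let $s$ range over $R^{\theta+\mathbb Z}$. Set
$$H_s=\Lambda^2Rs,\qquad u_s=\frac{s}{r^2\Lambda^2}.$$
Say that $S$ *has scale $s$* if $\Lambda^2s\le f(S)<H_s$. Every cut of positive value has exactly one scale. For a cut of scale $s$, (9) gives
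$$(1-12/\Lambda)f(S)\le g_s(S)<H_s. \tag{14}$$

**One scale.** Fix $s$ and write $H=H_s$. Let $\mathcal Q$ be the common refinement of $\mathcal P_s$ and $\mathcal P_{\ell H}$. It is generated by cuts of total $f$-value at most $6\ell H$. By Lemma 4 and $g_s\le f$, its $g_s$-cost is at most $24\ell H$. Apply Lemma 8 to $g_s$ and $\mathcal Q$.

Choose a representative in each part of $\mathcal P_s$. Let $S^\circ$ be the set of vertices that $S$ separates from their representatives. Symmetry within each part and Lemma 6 give
$$g_s(S^\circ)=g_s(S),\qquad\mu(i\in S^\circ)\le\Delta_s.$$

Call $S$ *bad* if it splits a part of $\mathcal Q$, if $S^\circ$ contains the root of a group, or if $|S^\circ|>\ell$. There are at most $\ell^4\le m/\ell$ roots, so
$$\mu(\text{bad})\le m\Delta_{\ell H}+2m\Delta_s/\ell. \tag{15}$$

Let $N_u(S)$ count the vertices $i$ with $\lambda_i>u$ that $S$ separates from $v(i)$. Let $p_u$ be the corresponding kernel cut from Lemma 2(b). By Lemma 8(a), $p_u(A)>0$ implies $f(A)\ge g_s(A)>u$. Hence
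$$\mu(p_u)\le\nu(f>u). \tag{16}$$

Suppose that $S$ is not bad. Then $S^\circ$ is a union of parts of $\mathcal Q$. If $\lambda_i>0$, then $i$ and $v(i)$ lie in the same part of $\mathcal P_s$, because $g_s$ vanishes on those parts. Since $v(i)\notin S^\circ$, such a vertex $i$ belongs to $S^\circ$ exactly when $S$ separates it from $v(i)$. Therefore
$$\sum_{i\in S^\circ}\min\{\lambda_i,H\}=\int_0^HN_u(S)\,du,\qquad N_u(S)\le|S^\circ|\le\ell .$$
As $r^2\ell/n_0=r^2m^{-1/2}=o(1)$, Lemma 2(b) gives $N_u(S)\le(1+o(1))\tau p_u(S)$.

Now apply Lemma 8(b) to $S^\circ$. Every cut of scale $s$, bad or not, satisfies
$$g_s(S)\le H\,\mathbf 1[\text{bad}]+x(S^\circ)+u_s|S^\circ|+(1+o(1))\,\tau\int_{u_s}^{H}p_u(S)\,du. \tag{17}$$

**All scales.** We have $H\Delta_s=2\Lambda^3R\beta(s)$ and $H\Delta_{\ell H}=2\Lambda\beta(\ell H)/\ell$. By (15) and Lemma 8(c), the first two terms of (17) have $\mu$-integral
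$$O(\Lambda^4m^{19/20})\big(\beta(s)+\beta(\ell H_s)\big).$$
The third term has integral at most $u_sm\Delta_s=2\tau\beta(s)/\Lambda$.

Both $s$ and $\ell H_s$ run through geometric progressions of ratio $R$. By (8), each of the two corresponding sums of $\beta(\cdot)$ is at most $23\beta$. Since $\tau=m^{1-o(1)}$, the first three terms of (17) contribute $o(\tau)\beta$ over all scales. With (14) and (16), this yields
$$\mu(f)\le o(\tau)\beta+(1+o(1))\,\tau\sum_s\int_{u_s}^{H_s}\nu(f>u)\,du.$$

Finally, average over $\theta\in[0,1)$. The expected number of intervals $[u_s,H_s]$ that contain a given $u>0$ is
$$\log_R(H_s/u_s)=1+\log_R(r^2\Lambda^4)=1+o(1).$$
Thus $\mu(f)\le(1+o(1))\tau\beta$. Lemma 1 gives the upper bound, and Theorem 2(1) gives the matching lower bound. ∎

## F Proof of Theorem 3

Put
$$b=\lfloor r\log_2(em/r)\rfloor+1,\qquad a=\big\lfloor(m/(350b))^{1/3}\big\rfloor .$$
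We show that the distortion is at least $a$. Since it is always at least one, this proves the theorem, and we may assume $a\ge2$. Let $s=ab$ and $Q=350a^2$. Then $sQ\le m$, so we may regard $[s]\times[Q]$ as a subset of $V$.

**An expanding family.** Let $A_1,\dots,A_{2^b}$ be the graphs of independent uniform maps $[s]\to[Q]$. Write $A(J)=\bigcup_{j\in J}A_j$. We claim that, with positive probability,
$$|A(J)|\ge(s-b/2)|J|\qquad\text{whenever }|J|\le4a. \tag{18}$$
Fix $J$ of size $t\le4a$, and expose its $st$ points one at a time. Each repeats an earlier point with conditional probability at most $t/Q$. Failure of (18) requires at least $z=\lceil bt/2\rceil$ repeats. This has probability at most
$$\binom{st}{z}(t/Q)^z\le(8ea^2/Q)^z\le16^{-z}\le4^{-bt}.$$
There are at most $2^{bt}$ choices of $J$, and $\sum_{t=1}^{4a}2^{-bt}<1$. This proves the claim. Fix a family satisfying (18).

**A linear dependence.** The polynomials of degree at most $r$ on the cube form a space of dimension at most $(em/r)^r<2^b$. So there is a nonzero vector $c$ such that
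$$\sum_jc_j\,p(A_j)=0$$
for every such polynomial $p$. Taking $p=1$ shows that the positive and negative parts of $c$ have the same total $M>0$. Let $B=\{j:c_j<0\}$.

**The splitting function.** Following Balcan and Harvey (2011), define
$$\varphi(X,J)=|X\cup A(J)|-(s-b)|J|,\qquad h(X)=\min\Big\{s,\ \min_{J\subseteq B,\ |J|\le4a}\varphi(X,J)\Big\}.$$
By (18), $\varphi(X,J)\ge b|J|/2$ for $|J|\le4a$. Hence $h(\emptyset)=0$, and $\varphi(X,J)<s$ forces $|J|<2a$. The function $h$ is also nondecreasing.

We check that $h$ is submodular. If $h(X)=s$ or $h(Y)=s$, the required inequality follows from monotonicity and $h\le s$. Otherwise, take minimizers $J$ and $J'$ for $X$ and $Y$. Both have size below $2a$, so their union and intersection are admissible. The inequality then follows from
$$\varphi(X\cup Y,J\cup J')+\varphi(X\cap Y,J\cap J')\le\varphi(X,J)+\varphi(Y,J').$$

For $j\in B$, the choice $J=\{j\}$ gives $h(A_j)\le b$. For $j\notin B$, we have $\varphi(A_j,\emptyset)=s$. If $J\subseteq B$ and $1\le|J|<2a$, then (18) applied to $J\cup\{j\}$ gives
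$$\varphi(A_j,J)\ge s-b/2+b|J|/2\ge s.$$
Thus $h(A_j)=s$ for $j\notin B$. Also $h(V\setminus A_j)=h(V)=s$ for every $j$, because $m-s-4as\ge s$.

It follows that
$$f(S)=h(S)+h(V\setminus S)-s$$
is a splitting function with $f(A_j)=h(A_j)$ for all $j$. If a polynomial $p$ of degree at most $r$ satisfies (1), then
$$sM\le\sum_{c_j>0}c_j\,p(A_j)=\sum_{c_j<0}|c_j|\,p(A_j)\le\rho\,bM .$$
Therefore $\rho\ge s/b=a$. ∎
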